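# Assessing the Most Vulnerable Subgroup from a Misclassified Phenotype: What Unvalidated Records Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of electronic health records observe an algorithmic phenotype instead of the disease. Guo et al. (2022) check their estimate of the largest subgroup log odds ratio by fitting a logistic model, with unknown sensitivity and specificity, to unvalidated records. We determine how accurate any such correction can be. We assume a fixed number of subgroups, bounded parameters, and standard Gaussian covariates independent of treatment and subgroup.

Matching upper and lower bounds show that $n$ records with $p$ covariates of total signal $\kappa$ are worth, up to constants,

$$N=n\kappa_e^2(\kappa_e+\omega_1)^2(\kappa_e+\omega_2)^2,\qquad \kappa_e^2=\frac{n\kappa^4}{n\kappa^2+p},$$

validation labels. Here $\omega_1$ is the range of the subgroup-by-treatment prevalences, and $\omega_2$ measures how far they are from taking only two values. Without labels, and for a fixed signal and a fixed nonzero largest effect, consistent estimation is possible exactly when $p=o(n^2)$ if there are at least three distinct prevalences. With two, it is possible exactly when $p=o(n^{3/2})$. In an ultra-sparse regime with $s$ relevant covariates, the records go from being useless for the correction to being as useful as with known support when $\kappa^2$ passes the order $s\log p/n$.

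## 1 Introduction

### 1.1 Motivation and objectives

Disease status in a biobank is usually assigned by a phenotyping algorithm, and only a few charts are reviewed. Phenotyping errors attenuate odds ratios (Neuhaus, 1999). The attenuation depends on baseline risk, so it can also reorder subgroups.

Guo et al. (2022) estimate the largest of six subgroup effects of a genetic proxy for statin use on type II diabetes. Their theory gives root-$n$ inference when the recorded outcome follows a sparse logistic model. Their Appendix I lets the true status follow that model instead. It estimates the two error rates and the coefficients from the records by a penalized EM algorithm, following Hong, Liao and Cai (2019), and then repeats the analysis on imputed outcomes. How far can root-$n$ inference be extended to this model?

For a fixed design and fixed nonzero slopes, the error rates can be identified from the shape of the link (Hausman, Abrevaya and Scott-Morton, 1998). This identification has long been recognized as weak in practice (Copas, 1988; Carroll et al., 2006, Chapter 15). High-dimensional methods are available with known error rates (Song et al., 2020), and variable selection has been studied with validation data (Guo, Yi and Wang, 2026). Closest in spirit is Yang and Wu (2026). They obtain minimax risks near nonidentification, including for logistic regression with unknown measurement error in the covariates. We are not aware of a minimax rate for unknown outcome misclassification, even for weak signals in fixed dimension.

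We have three objectives: (i) to find the best attainable accuracy for the largest subgroup effect, (ii) to express the value of unvalidated records as a number of chart reviews, and (iii) to find the gap needed to identify the most vulnerable subgroup.

### 1.2 Overview of methods and findings

Theorem 1 addresses the first two objectives for every dimension and every number of labels. The signal that counts is $\kappa_e$, the part of $\kappa$ that a score trained on $n$ subjects can capture. Its form is the polygenic accuracy formula of Daetwyler, Villanueva and Woolliams (2008). Differences in prevalence between cells can replace two of the three factors of $\kappa_e$ in $\sqrt N$, but not the third. Corollary 2 addresses objective (iii) for two subgroups and a small signal. Theorem 2 treats sparse coefficients.

The upper bound uses Hermite moments, in the tradition of Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024). The new step is a global interpolation property that converts these moments into the error rates, uniformly as prevalences coalesce or the signal vanishes.

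The lower bound must compare two models in which the covariate signal may be easy to detect. The usual comparison with a model without signal (Ingster, Tsybakov and Verzelen, 2010) then fails. We bound the Fisher information of a mixture directly, by iterating a Gaussian covariance identity of the kind studied by Houdré and Pérez-Abreu (1995).

## 2 Study design and model setup

### 2.1 Study design

There are $K$ subgroups. Subgroup $j$ has an untreated cell $(j,0)$ and a treated cell $(j,1)$. Subject $i$ belongs to cell $c_i$, and has covariates $x_i\in\mathbb R^p$, true status $y_i^*$ and recorded status $y_i$. We observe $n$ independent records $(c_i,x_i,y_i)$.

We also observe a separate validation study of $m\ge0$ true non-cases and $m$ true cases. It gives independent counts $V_l\sim\mathrm{Bin}(m,\mu_l)$, $l=0,1$, where $\mu_0$ is the false positive rate and $\mu_1$ is the sensitivity.

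### 2.2 Model setup

Write $\sigma(a)=1/(1+e^{-a})$ and $\Delta=\mu_1-\mu_0$. As in Appendix I of Guo et al., $y^*$ follows a logistic model, and $y$ depends on the predictors only through $y^*$. Thus

$$\mathbb P(y_i=1\mid x_i)=\mu_0+\Delta\,\sigma(a_{c_i}+x_i^\top\gamma).\tag{1}$$

The subgroup effects are $\beta_j=a_{j1}-a_{j0}$, and the target is $\beta_{\max}=\max_j\beta_j$. Fix a small $\delta>0$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\delta$ and $K$.

**Assumption 1.** The cells are fixed, and each has at least $\delta n$ subjects. The $x_i$ are independent $N(0,I_p)$.

**Assumption 2.** For a given $\kappa\in(0,1/\delta]$, the parameter $\theta=(\mu,a,\gamma)$ lies in the set $\Theta$ defined by

$$\delta\le\mu_0,\qquad \mu_0+\delta\le\mu_1\le1-\delta,\qquad \max_c|a_c|\le1/\delta,\tag{2}$$

and $\kappa/2\le\|\gamma\|\le2\kappa$.

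Let $Z\sim N(0,1)$, $\tau=\|\gamma\|$ and $\sigma_\tau(a)=\mathbb E\sigma(a+\tau Z)$. The recorded prevalence in cell $c$ is $P_c=\mu_0+\Delta\sigma_\tau(a_c)$. With $P_-=\min_cP_c$ and $P_+=\max_cP_c$, put

$$b=\Big|\max_j(P_{j1}-P_{j0})\Big|,\qquad \omega_1=P_+-P_-,\qquad \omega_2=\max_c\min(P_c-P_-,\,P_+-P_c).$$

Thus $\omega_2=0$ exactly when there are at most two distinct prevalences.

### 2.3 Challenges in statistical inference

Prevalences alone determine neither the effects nor their order.

**Example 1 (Reversal of the most vulnerable subgroup).** Take the limiting case $\gamma=0$, with sensitivity $0.92$. Suppose treatment raises the recorded prevalence from $0.10$ to $0.14$ in one subgroup, and from $0.20$ to $0.28$ in another. At specificity $0.99$ the true odds ratios are $1.52$ and $1.60$. At specificity $0.95$ they are $1.89$ and $1.73$. The records have the same distribution in both cases.

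The missing information must come from the way the covariate effect varies with prevalence. Define

$$I_\tau=\sigma_\tau'\circ\sigma_\tau^{-1},\qquad \Phi(P;\mu,\tau)=\Delta\, I_\tau\!\left(\frac{P-\mu_0}{\Delta}\right),\qquad \mu_0<P<\mu_1.$$

Write $\tau=\kappa A$, and call $\psi(P;\mu,A)=A\,\Phi(P;\mu,\kappa A)$ the *profile*. Since $dP/da=\Phi(P)$,

$$\beta_j=\int_{P_{j0}}^{P_{j1}}\frac{dP}{\Phi(P)}.\tag{3}$$

In particular, $|\beta_{\max}|\asymp b$.

Let $f_c(u)=\mu_0+\Delta\sigma(a_c+\tau u)$ and $d_{ck}=\mathbb Ef_c^{(k)}(Z)$. The chain rule gives

$$d_{c0}=P_c,\quad d_{c1}=\kappa\psi,\quad d_{c2}=\kappa^2\psi\psi',\quad d_{c3}=\kappa^3\psi(\psi'^2+\psi\psi''),\tag{4}$$

where $\psi$ and its derivatives are evaluated at $P_c$. The profile has three unknown parameters. Three distinct prevalences supply three of its values. With fewer, we must use its derivatives, and each derivative is harder to estimate.

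## 3 Methodology

Split each cell into five nearly equal parts. The fifth is used only for Theorem 2. Set $\kappa_e^2=n\kappa^4/(n\kappa^2+p)$.

**Step 1 (Pilot directions).** *In each cell, let $\hat v_l$ be the average of $y_ix_i$ over part $l$, for $l=1,2,3$.*

**Step 2 (Hermite moments).** *For $k=0,1,2,3$, let*

$$H_k(x)=(-1)^ke^{\|x\|^2/2}\,\partial_{\hat v_1}\cdots\partial_{\hat v_k}e^{-\|x\|^2/2},$$

*and let $\hat M_{ck}$ be $\kappa^{-2k}$ times the average of $y_iH_k(x_i)$ over part 4 of cell $c$.*

This statistic is unbiased for $M_{ck}=\kappa^{-2k}d_{c1}^kd_{ck}$, which depends only on the low-dimensional parameter $\vartheta=(\mu,a,A)$. Let $\mathcal T$ be the set of $\vartheta$ satisfying (2) and $1/4\le A\le2$.

**Step 3 (Weighted moment matching).** *Let $\hat\vartheta$ minimize over $\mathcal T$*

$$L(\vartheta)=\sum_c\sum_{k=0}^3\kappa_e^k\,|\hat M_{ck}-M_{ck}(\vartheta)|+\sqrt{m/n}\sum_{l=0}^1|V_l/m-\mu_l|,$$

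*omitting the last term if $m=0$. Report $\hat\beta_j=\hat a_{j1}-\hat a_{j0}$ and $\hat\beta_{\max}=\max_j\hat\beta_j$.*

The procedure uses $\kappa$ and $\delta$, but not $b$, $\omega_1$ or $\omega_2$.

## 4 Theoretical investigation

### 4.1 The minimax rate

With $N=n\kappa_e^2(\kappa_e+\omega_1)^2(\kappa_e+\omega_2)^2$, define

$$\mathcal E(\theta)=\frac1{\sqrt{1+m+N}}+\frac{\kappa^2}{\sqrt{1+n\kappa_e^2}},\qquad r(\theta)=\frac1{\sqrt n}+b\,\mathcal E(\theta).$$

A *reference point* $\theta^\circ$ has $\|\gamma^\circ\|=\kappa$ and satisfies (2) with $2\delta$ in place of $\delta$. Its neighborhood fixes the prevalences to sampling accuracy and leaves everything else free:

$$\Theta^\circ=\Big\{\theta\in\Theta:\ \max_c|P_c-P_c^\circ|\le\frac{2}{\delta\sqrt n}\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there is $n_0(\delta,K)$ such that the following hold for all $n\ge n_0$, $p\ge1$, $m\ge0$ and $0<\kappa\le1/\delta$.*

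*(a) For every $\theta\in\Theta$, $\ \mathbb E_\theta|\hat\beta_{\max}-\beta_{\max}|\lesssim r(\theta)$.*

*(b) For every reference point,*

$$\inf_T\sup_{\theta\in\Theta^\circ}\mathbb E_\theta|T-\beta_{\max}|\asymp r(\theta^\circ),$$

*where $T$ ranges over all estimators. The smallest worst-case expected length of an interval with 95% coverage on $\Theta^\circ$ has the same order.*

The proof is in Appendices A–C. The sum $m+N$ is the sense in which the records are worth $N$ labels. The second term of $\mathcal E$ is the cost of learning $\|\gamma\|^2$, and it remains when the error rates are known. When $m=0$, it is at most a constant times the first term.

**Corollary 1.** *In Theorem 1, let $m=0$ and fix $(\mu^\circ,a^\circ)$ with $\beta^\circ_{\max}\ne0$. The minimax risk on $\Theta^\circ$ is as follows, with constants that may also depend on $(\mu^\circ,a^\circ)$.*

| Distinct values of $a_c^\circ$ | Order of the risk | Consistency for fixed $\kappa$ | Consistency for fixed $p$ |
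|---|---|---|---|
| at least three | $\min\{1,\ 1/(\sqrt n\,\kappa_e)\}$ | iff $p=o(n^2)$ | iff $n^{1/2}\kappa\to\infty$ |
| two | $\min\{1,\ 1/(\sqrt n\,\kappa_e^2)\}$ | iff $p=o(n^{3/2})$ | iff $n^{1/4}\kappa\to\infty$ |

*In both cases, the risk is $O(n^{-1/2})$ if and only if $\kappa$ is bounded away from zero and $p=O(n)$.*

A population with a single subgroup falls in the second row. A second subgroup with a different baseline risk can therefore turn an impossible estimation problem into a solvable one.

**Corollary 2 (Selecting the most vulnerable subgroup).** *In Theorem 1, let $K=2$ and $m=0$. Fix $(\mu^\circ,a^\circ)$ with $\beta_1^\circ=\beta_2^\circ>0$ and $a_{10}^\circ\ne a_{20}^\circ$. Put $g_n=(1+n\kappa_e^2)^{-1/2}$. There are positive constants $\kappa_0,c_0,C_0$, depending on $(\delta,\mu^\circ,a^\circ)$, such that for $\kappa\le\kappa_0$:*

*(a) Every rule selects the wrong subgroup with probability at least $0.4$ at some $\theta\in\Theta^\circ$ with $|\beta_1-\beta_2|\ge c_0g_n$.*

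*(b) The rule $\arg\max_j\hat\beta_j$ is correct with probability at least $0.95$ at every $\theta\in\Theta^\circ$ with $|\beta_1-\beta_2|\ge C_0g_n$.*

### 4.2 Sparse coefficients

Guo et al. assume that $\gamma$ is sparse. In the ultra-sparse regime, the gradual loss described by $\kappa_e$ becomes a threshold.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $p\ge n^\delta$, $1\le s\le p^{1/3}$ and $s\log p\le\sqrt n$. Let $R_s$ be the minimax risk over $\Theta^\circ\cap\{\|\gamma\|_0\le s\}$, and evaluate $b,\omega_1,\omega_2$ at the reference point. There are constants $c_1,C_1>0$ such that, for sufficiently large $n$:*

*(a) If $n\kappa^2\ge C_1s\log p$, then*

$$R_s\asymp n^{-1/2}+b\,\{1+m+n\kappa^2(\kappa+\omega_1)^2(\kappa+\omega_2)^2\}^{-1/2}.$$

*(b) If $n\kappa^2\le c_1s\log p$, then $R_s\asymp n^{-1/2}+b\,(1+m)^{-1/2}$.*

The corollaries are proved in Appendix D, and Theorem 2 in Appendix E.

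## 5 Implications for the case study

Misclassification affects the conclusions of Guo et al. in different ways. By (3), the sign of $\beta_{\max}$ is the sign of the largest recorded risk difference. Under model (1), deciding whether some subgroup is harmed therefore needs no correction.

The size of the largest effect, and the identity of the subgroup that attains it, do depend on the error rates. Theorem 2 shows that sparsity alone cannot give root-$n$ estimation of a fixed nonzero $\beta_{\max}$. One also needs a covariate signal bounded away from zero, or a validation sample of order $n$.

We have not reanalyzed their data. Our constants are not explicit, so we do not assign a numerical value of $N$ to their cohort.

## 6 Discussion

The records inform the correction through the learnable covariate signal and through differences in prevalence between cells. Theorem 1 gives the contribution of each up to constants.

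The main limitation is the Gaussian design, whereas genotypes are discrete and correlated. A known covariance can be removed by whitening in Theorem 1. An unknown covariance leaves the lower bounds valid, but our upper bounds do not cover it. The upper bounds also require the link to be exactly logistic and the error rates to be common to all cells. Finally, Theorem 2 leaves open the constant-factor window between its two cases.

# Appendix

## A Identification from the profile

Put $w_\tau(a)=-(\log\sigma_\tau')''(a)$. When $P$ and $a$ appear together, they are linked by $P=\mu_0+\Delta\sigma_\tau(a)$. Parameter derivatives of $\Phi$ and $\psi$ are taken at fixed $P$. Write $U_l=\partial_{\mu_l}\Phi$.

**Lemma 1.** *For $\tau\ge0$:*

*(i) $w_\tau>0$ and $\tau^2w_\tau<1$;*

*(ii) $\Phi\Phi''=-w_\tau$ and $\tau\partial_\tau\Phi=-\tau^2w_\tau\Phi$;*

*(iii) $U_1>0$ and $(U_0/U_1)'>0$.*

*Proof.* (i) We have $w_0=2\sigma'$. For $\tau>0$, $\sigma_\tau'$ is the density of $Y=\Lambda+\tau Z$, with $\Lambda$ logistic and independent of $Z$. Differentiating twice gives

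$$w_\tau(a)=\tau^{-2}-\tau^{-4}\operatorname{Var}(\Lambda\mid Y=a).$$

The conditional density is proportional to $e^{-V}$, with $V''=\tau^{-2}+2\sigma'$. The Brascamp–Lieb inequality bounds its variance by $\mathbb E(1/V'')<\tau^2$. That variance is also positive.

(ii) Since $\Phi'=(\log\sigma_\tau')'(a)$ and $dP/da=\Phi$, the first identity follows. The heat equation $\partial_\tau\sigma_\tau=\tau\sigma_\tau''$ gives

$$\partial_\tau I_\tau=\tau\{\sigma_\tau'''-(\sigma_\tau'')^2/\sigma_\tau'\}=-\tau w_\tau I_\tau.$$

(iii) Write $I=I_\tau$ and $\pi=(P-\mu_0)/\Delta$. Then $U_1=I-\pi I'$ and $U_0=-I-(1-\pi)I'$. By (ii), $I$ is strictly concave, and $I(0+)=0$, so $U_1>0$. Finally, $U_1\partial_\pi U_0-U_0\partial_\pi U_1=-II''>0$. ∎

**Lemma 2.** *Fix $\kappa\ge0$, and count zeros with multiplicity.*

*(i) Two profiles with different $(\mu,A)$ agree at no more than two points of their common open domain.*

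*(ii) A nontrivial linear combination of $\partial_{\mu_0}\psi,\partial_{\mu_1}\psi,\partial_A\psi$ has at most two zeros. A nontrivial combination of the first two has at most one.*

*Proof.* The last claim follows from Lemma 1(iii). For $\kappa=0$, the profile is the quadratic $A(P-\mu_0)(\mu_1-P)/\Delta$. This parametrization is injective and has injective differential, which gives the other claims. Now let $\kappa>0$. We use two elementary facts.

- **(F1)** If $g''-\nu^2g$ has no zero, then $g$ has at most two distinct zeros. To see this, apply Rolle's theorem to the factors $\partial-\nu$ and $\partial+\nu$.
- **(F2)** A bounded continuous function with at most two distinct zeros is not orthogonal to all quadratics under the Gaussian measure. Indeed, some polynomial of degree at most two has the same sign almost everywhere.

*Proof of (ii).* Suppose that the derivative of $\psi$ in a direction $(\dot\mu,\dot A)\ne0$ has a triple zero at $P$. By the last claim, $\dot A\ne0$. Let $a$ move so that $P$ stays fixed, and let $f(u)=\mu_0+\Delta\sigma(a+\tau u)$.

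By (4), $\mathbb E\dot f^{(k)}(Z)=0$ for $k=1,2,3$. Hence $\dot f'$ is orthogonal to all quadratics. With $z=(a+\tau u)/2$, the identity $(\log\sigma')'(2z)=-\tanh z$ shows that $\dot f'$ has the sign of

$$g(z)=\alpha_0\cosh z-\alpha_1\sinh z-\alpha_2z\sinh z,\qquad\alpha_2=2\dot A/A\ne0,$$

for some $\alpha_0,\alpha_1$. Since $g''-g=-2\alpha_2\cosh z$, (F1) and (F2) give a contradiction.

Together with Lemma 1(iii), this shows that all three successive Wronskians of $(\partial_{\mu_1}\psi,\partial_{\mu_0}\psi,\partial_A\psi)$ are nonzero everywhere. A nontrivial combination of three functions with this property has at most two zeros (Karlin and Studden, 1966, Chapter XI).

*Proof of (i).* Let $\Psi=\tau\Phi=\kappa\psi$. The slope $\Psi'=\tau(\log\sigma_\tau')'(a)$ has negative derivative in $a$. Hence

$$\Psi\Psi''=-W_\tau(\Psi')\tag{5}$$

for a smooth function $W_\tau$ on an open interval, and $W_\tau$ does not depend on $\mu$.

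First, $W_{\tau_1}$ and $W_{\tau_2}$ never agree when $\tau_1\ne\tau_2$. Suppose both equal $W$ at $q$. Choose $a_l$ giving slope $q$, and put $k_l(u)=\sigma'(a_l+\tau_lu)/\sigma_{\tau_l}'(a_l)$. For both $l$,

$$\mathbb Ek_l(Z)=1,\qquad \mathbb Ek_l'(Z)=q,\qquad \mathbb Ek_l''(Z)=q^2-W.$$

So $k_1-k_2$ is orthogonal to all quadratics. Since $\sigma'(2z)=1/(4\cosh^2z)$, it has the sign of

$$B_1\cosh\{(a_2+\tau_2u)/2\}-B_2\cosh\{(a_1+\tau_1u)/2\}$$

for positive $B_1,B_2$. This contradicts (F1), with $\nu=\tau_1/2$, and (F2). Thus $W_{\tau_1}-W_{\tau_2}$ has a constant sign on the common domain.

Next we use a sliding argument. Suppose $\Psi_1-\Psi_2$ vanishes at $z_1<z_2$ and is positive somewhere between them. Extend $\Psi_1$ by zero, and decrease its parameter $\mu_1$ towards $\mu_0$. The curve tends uniformly to zero and, by Lemma 1(iii), decreases strictly wherever it is positive. At some stage the new curve $\tilde\Psi_1$ lies at or below $\Psi_2$ on $[z_1,z_2]$, is strictly below at the endpoints, and touches $\Psi_2$ at an interior point. There the values and slopes agree, and $\tilde\Psi_1''\le\Psi_2''$. By (5), $W_{\tau_1}\ge W_{\tau_2}$ at that slope.

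If $\tau_1\ne\tau_2$, label the curves so that $W_{\tau_1}<W_{\tau_2}$. The sliding argument shows that $\Psi_1-\Psi_2\le0$ between any two zeros. By (5), the difference has positive second derivative at any multiple zero. Such a zero is therefore double and is the only zero. Three distinct zeros are also impossible, because the middle one would be multiple.

If $\tau_1=\tau_2$, uniqueness for (5) shows that tangent curves coincide. Distinct curves therefore have no multiple zero. If they had two zeros, the sliding argument, after relabeling if needed, would give $\tilde\Psi_1=\Psi_2$. This contradicts the strict inequality at the endpoints. ∎

Choose $\eta>0$, depending on $\delta$, so that every prevalence of every $\vartheta\in\mathcal T$ lies in $[\mu_0+2\eta,\mu_1-2\eta]$. Call $(\mu,A,P)$ *admissible* if $\mu\in[0,1]^2$, $A\in[1/4,2]$ and $\mu_0+\eta\le P\le\mu_1-\eta$.

These points form a compact set, and $\Phi$ is smooth down to $\kappa=0$. Hence, uniformly over admissible points and $\kappa\in[0,1/\delta]$, derivatives of any fixed order are bounded, while $\Phi$, $U_1$, $w_\tau$ and $1-\tau^2w_\tau$ are bounded away from zero. Below, square brackets denote divided differences, with repeated nodes allowed.

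**Lemma 3.** *Let $z_1,z_2,z_3$ be admissible for both $(\mu,A)$ and $(\tilde\mu,\tilde A)$, and let $D$ be the difference of the two profiles. Then*

$$|\mu-\tilde\mu|+|A-\tilde A|\lesssim|D[z_1]|+|D[z_1,z_2]|+|D[z_1,z_2,z_3]|.$$

*Also, the Jacobian of $\mu\mapsto(\psi[z_1],\psi[z_1,z_2])$ has a uniformly bounded inverse.*

*Proof.* If the inequality fails, there is a sequence along which the ratio of its right side to its left side tends to zero. Pass to a subsequence on which the nodes, $\kappa$, both parameters and their normalized difference converge. Divided differences are smooth in the nodes and parameters. If the limiting parameters differ, we contradict Lemma 2(i). If they agree, dividing by their distance contradicts Lemma 2(ii). The last claim follows from Lemma 2(ii) and compactness. ∎

## B Proof of the upper bound

**Step 1. Moment errors.** Fix a cell, drop its index, and let $v=\gamma/\tau$. Gaussian integration by parts gives $\mathbb E\hat v_l=d_1v$ and, conditionally on the pilots,

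$$\mathbb E\{yH_k(x)\}=d_k\prod_{l\le k}v^\top\hat v_l,\qquad \mathbb EH_k(x)^2\le k!\prod_{l\le k}\|\hat v_l\|^2.$$

The pilots are independent, so $\hat M_k$ is unbiased. We have $|d_k|\lesssim\kappa^k$, $\operatorname{Var}(v^\top\hat v_l)\lesssim1/n$, and $\mathbb E\|\hat v_l\|^2\lesssim\kappa^2+p/n=\kappa^4/\kappa_e^2$. For $k\ge1$, the conditional variance formula gives

$$\operatorname{Var}\hat M_k\lesssim\frac{(\kappa^4/\kappa_e^2)^k+\kappa^{2k}(\kappa^2+1/n)^{k-1}}{n\kappa^{4k}}\lesssim\frac1{n\kappa_e^{2k}}.$$

The last step uses $\kappa^2+1/n\le\kappa^4/\kappa_e^2$ and $\kappa_e\le\kappa\le1/\delta$. The final bound also holds for $k=0$. Hence $\varepsilon=L(\vartheta)$, evaluated at the true parameter, satisfies $\mathbb E\varepsilon\lesssim n^{-1/2}$. The next two steps are deterministic.

**Step 2. Error rates and signal.** Since $L(\hat\vartheta)\le\varepsilon$,

$$|M_{ck}(\hat\vartheta)-M_{ck}(\vartheta)|\le2\varepsilon\kappa_e^{-k},\qquad \sqrt m\,|\hat\mu-\mu|\le2\sqrt n\,\varepsilon.$$

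If $2\varepsilon>\eta$, then $|\hat\beta_j-\beta_j|\lesssim\varepsilon$ trivially. Otherwise all of $[P_-,P_+]$ is admissible for both parameters. By (4),

$$M_{c1}=\psi^2,\qquad M_{c2}=\psi^3\psi',\qquad M_{c3}=\psi^4(\psi'^2+\psi\psi'').$$

We solve these equations successively, and move the argument of $\hat\psi$ from $\hat P_c$ to $P_c$ at cost $O(\varepsilon)$. For $D=\hat\psi-\psi$ this gives

$$|D^{(k)}(P_c)|\lesssim\varepsilon\kappa_e^{-k-1},\qquad k=0,1,2.$$

Let $P_*$ be a prevalence attaining $\omega_2$. Apply Lemma 3 with the following nodes.

| Case | Nodes | Bound on the divided differences |
|---|---|---|
| $\omega_1\le\kappa_e$ | $P_-,P_-,P_-$ | $\varepsilon/\kappa_e^3$ |
| $\omega_2\le\kappa_e<\omega_1$ | $P_-,P_-,P_+$ | $\varepsilon/(\kappa_e^2\omega_1)$ |
| $\kappa_e<\omega_2$ | $P_-,P_+,P_*$ | $\varepsilon/(\kappa_e\omega_1\omega_2)$ |

In each case the bound is of order $\varepsilon\sqrt{n/N}$. Since $|\hat\mu-\mu|$ is also bounded,

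$$|\hat\mu-\mu|\lesssim(1+\sqrt n\,\varepsilon)(1+m+N)^{-1/2}.$$

By Lemma 1, $A\,\partial_A\log\psi=1-\tau^2w_\tau\gtrsim1$. Hence

$$|\hat A-A|\lesssim|\hat\mu-\mu|+\min(1,\varepsilon/\kappa_e).$$

**Step 3. Subgroup effects.** Lemma 1(ii) now gives

$$\zeta:=\sup_{[P_-,P_+]}|\log\hat\Phi-\log\Phi|\lesssim|\hat\mu-\mu|+\kappa^2|\hat A-A|\lesssim(1+\sqrt n\,\varepsilon)\,\mathcal E,$$

and $\zeta\lesssim1$. By (3), $\hat\beta_j=\rho_j\beta_j+O(\varepsilon)$ with $|\log\rho_j|\le\zeta$. Whatever the signs of the effects, $\max_j\rho_j\beta_j$ lies between $e^{-\zeta}\beta_{\max}$ and $e^{\zeta}\beta_{\max}$. Therefore

$$|\hat\beta_{\max}-\beta_{\max}|\lesssim\varepsilon+b(1+\sqrt n\,\varepsilon)\mathcal E,\qquad |\hat\beta_j-\beta_j|\lesssim\varepsilon+(1+\sqrt n\,\varepsilon)\mathcal E.\tag{6}$$

Taking expectations proves Theorem 1(a).

On $\Theta^\circ$, the quantities $b,\omega_1,\omega_2$ vary by $O(n^{-1/2})$. If $n\kappa_e^2\ge1$, this changes $N$ by a bounded factor. Otherwise $N\lesssim1$ throughout. So $\mathcal E(\theta)\asymp\mathcal E(\theta^\circ)$ and $r(\theta)\asymp r(\theta^\circ)$, which gives the upper bound in (b). By Markov's inequality, $\hat\beta_{\max}\pm Cr(\theta^\circ)$ has 95% coverage on $\Theta^\circ$ for a large constant $C$. ∎

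## C Proof of the lower bound

### C.1 Paths with constant prevalences

A *regular path* is a smooth curve $t\mapsto(\mu,a,A)$ in $\mathcal T$ through $(\mu^\circ,a^\circ,1)$, with uniformly bounded speed, $1\le A\le1.1$, and $P_c=P_c^\circ$ for all $c$. The last condition determines $a$ from $(\mu,A)$.

Along such a path, let $h_c=\partial_tf_c$. The derivatives of $\sigma$ decay exponentially, so $\tau u\,\sigma^{(k+1)}(a+\tau u)$ is bounded. Hence

$$\mathbb Eh_c(Z)=0,\qquad \|f_c^{(k)}\|_\infty+\|h_c^{(k)}\|_\infty\lesssim\kappa^k\quad(0\le k\le4).\tag{7}$$

**Path 1.** Let $A=e^t$, and choose $\mu(t)$ to keep $\psi[P_-]$ and $\psi[P_-,P_+]$ constant. By Lemma 3 and the slack in (2) at the reference point, this is a regular path on $[0,t_0]$ for a constant $t_0>0$.

We have $\dot\psi(P)=(P-P_-)(P-P_+)\dot\psi[P_-,P_+,P]$. Thus $|\dot\psi(P_c)|\lesssim\omega_1\omega_2$ and $|\dot\psi'(P_c)|\lesssim\omega_1$. By (4),

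$$|\mathbb Eh_c'(Z)|\lesssim\kappa\omega_1\omega_2,\qquad|\mathbb Eh_c''(Z)|\lesssim\kappa^2\omega_1.\tag{8}$$

We next show that the target moves. By Lemma 1, $\dot\Phi=U-\tau^2w_\tau\Phi$, where $U=\dot\mu_0U_0+\dot\mu_1U_1$. At $P_\pm$, constancy of $A\Phi$ gives $\dot\Phi=-\Phi$, so $-U=(1-\tau^2w_\tau)\Phi\gtrsim1$ there. The ratio $U/U_1$ is monotone. Hence $-U\gtrsim1$, and so $-\dot\Phi\gtrsim1$, on all of $[P_-,P_+]$.

By (3), every $\beta_j$ is multiplied by a factor that exceeds one by at least a constant times $t$. Whatever the sign of $\beta_{\max}$, it follows that

$$|\beta_{\max}(t)-\beta_{\max}(0)|\gtrsim bt.\tag{9}$$

**Path 2.** Let $A=e^t$ and keep $\mu$ fixed. Then $-\dot\Phi=\tau^2w_\tau\Phi\gtrsim\kappa^2$, so

$$|\beta_{\max}(t)-\beta_{\max}(0)|\gtrsim b\kappa^2t.\tag{10}$$

### C.2 Information when the direction is hidden

**Lemma 4.** *There is a distribution for $v\in\mathbb R^p$ with the following properties. Along any regular path, set $\gamma=\tau(t)v$. For each $t$, the parameter lies in $\Theta^\circ$ with probability at least $0.99$. The Fisher information about $t$ in the records, with $v$ integrated out, satisfies*

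$$\mathcal I(t)\lesssim1+n\max_c\sum_{k=1}^2(\kappa_e/\kappa)^{2k}\{\mathbb Eh_c^{(k)}(Z)\}^2+n\kappa_e^6.$$

*Proof.* Let $\lambda=n\kappa^2/p$, so that $\kappa_e^2=\kappa^2\lambda/(1+\lambda)$.

**Step 1. A fixed direction.** Outcome probabilities lie in $[\delta,1-\delta]$. For a fixed unit vector $v$, the Hermite expansion and (7) give

$$\mathcal I\lesssim n\max_c\mathbb Eh_c(Z)^2\lesssim n\max_c\big[\{\mathbb Eh_c'(Z)\}^2+\{\mathbb Eh_c''(Z)\}^2+\kappa^6\big].\tag{11}$$

This proves the lemma when $\lambda>1$. It also does so when $\lambda\le1$ and $p<10^4$, since then $\mathcal I\lesssim n\kappa^2\lesssim1$.

**Step 2. A Gaussian direction.** Let $\lambda\le1$ and $p\ge10^4$, and take $v\sim N(0,I_p/p)$. By Chebyshev's inequality, $|\|v\|^2-1|\le20/\sqrt p$ with probability at least $0.99$. On that event $\|\gamma\|\in[\kappa/2,2\kappa]$. Since $\|\sigma''\|_\infty<0.1$, each prevalence is then within $\tau^2/\sqrt p\le2\kappa/\sqrt n$ of $P_c^\circ$. So the parameter lies in $\Theta^\circ$.

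Condition on $X=(x_1,\dots,x_n)$. Put $u_i=x_i^\top v$ and $G_{il}=x_i^\top x_l/p$, and write $f_i,h_i$ for $f_{c_i},h_{c_i}$. Let $q_i=f_i(u_i)$ if $y_i=1$, and $q_i=1-f_i(u_i)$ otherwise. With $Q_i=\prod_{l\ne i}q_l$, the mixture likelihood and its derivative are

$$\ell=\mathbb E_v\prod_iq_i,\qquad\dot\ell=\sum_i(2y_i-1)\,\mathbb E_v\{h_i(u_i)Q_i\}.$$

**Step 3. Moving derivatives to the other subjects.** Let $D_i$ denote differentiation in $v$ along $x_i/p$. Then $D_iu_l=G_{il}$, and $\mathbb E_v(u_iF)=\mathbb E_vD_iF$ for smooth $F$ with bounded derivatives. Define

$$S_ih(u)=\int_0^1\mathbb Eh'\Big(ru+\sqrt{(1-r^2)G_{ii}}\,Z\Big)\,dr.$$

Differentiating $\mathbb Eh(ru+\sqrt{(1-r^2)G_{ii}}\,Z)$ in $r$ and integrating gives Stein's equation,

$$h(u)-\mathbb E_vh(u_i)=u\,S_ih(u)-G_{ii}(S_ih)'(u).$$

Consequently,

$$\mathbb E_v\{h(u_i)F\}=\mathbb E_vh(u_i)\,\mathbb E_vF+\mathbb E_v\{S_ih(u_i)\,D_iF\}.$$

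Three applications give $\mathbb E_v\{h_i(u_i)Q_i\}=\sum_{k=0}^3\mathbb E_v(g_{ik}D_i^kQ_i)$, where

$$g_{ik}=\mathbb Eh_i^{(k)}(\sqrt{G_{ii}}\,Z)/k!\quad(k\le2),\qquad g_{i3}=S_i^3h_i(u_i).$$

By (7) and the heat equation,

$$|g_{ik}|\lesssim|\mathbb Eh_i^{(k)}(Z)|+\kappa^{k+2}|G_{ii}-1|\quad(k\le2),\qquad|g_{i3}|\le\|h_i'''\|_\infty\lesssim\kappa^3.\tag{12}$$

Set $\xi_i=(2y_i-1)/q_i$. We have shown that

$$\frac{\dot\ell}{\ell}=\mathbb E\Big(\sum_{k=0}^3T_k\ \Big|\ X,y\Big),\qquad T_k=\sum_ig_{ik}\,\xi_i\,\frac{D_i^kQ_i}{Q_i}.$$

Jensen's inequality gives $\mathcal I\le4\sum_k\mathbb ET_k^2$.

**Step 4. Orthogonality.** Given $(X,v)$, the $\xi_i$ are independent, have mean zero, and are bounded by $1/\delta$. Also,

$$D_i^eq_l/q_l=\xi_l\,G_{il}^e\,f_l^{(e)}(u_l)\qquad(e\ge1).$$

By Leibniz's rule, $T_k$ is a sum of boundedly many expressions of the form

$$\sum_{i,l_1,\dots,l_J\ \mathrm{distinct}}g_{ik}\,\xi_i\prod_{\nu=1}^J\xi_{l_\nu}G_{il_\nu}^{e_\nu}f_{l_\nu}^{(e_\nu)}(u_{l_\nu}),\qquad e_\nu\ge1,\quad\sum_\nu e_\nu=k.$$

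Terms with different index sets are conditionally orthogonal, and each index set occurs at most $4!$ times. Put $\Lambda_i=\kappa^2\sum_{l\ne i}G_{il}^2$. Since $\sum_{l\ne i}(\kappa G_{il})^{2e}\le\Lambda_i^e$,

$$\mathbb E(T_k^2\mid X,v)\lesssim\sum_ig_{ik}^2\Lambda_i^k.$$

Given $x_i$, the variable $\Lambda_i$ is distributed as $\kappa^2G_{ii}\chi^2_{n-1}/p$. Hence $\mathbb E\Lambda_i^k\lesssim\lambda^k$ for $k\le4$. Moreover, $\mathbb E(G_{ii}-1)^4\lesssim p^{-2}$. Now (7), (12) and the Cauchy–Schwarz inequality give

$$\mathcal I\lesssim n\max_c\sum_{k=1}^2\lambda^k\{\mathbb Eh_c^{(k)}(Z)\}^2+n\lambda^3\kappa^6+n\kappa^4/p.$$

Finally, $n\kappa^4/p=\lambda\kappa^2\lesssim1$ and $\lambda\asymp(\kappa_e/\kappa)^2$. ∎

### C.3 Completion of the proof of Theorem 1

The validation study adds at most a constant times $m|\dot\mu|^2$ to the information. By Lemma 4, (7) and (8), the total information is $O(1+m+N)$ on Path 1 and $O(1+n\kappa_e^2)$ on Path 2.

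Total variation is at most the $L^2$ distance between root densities. Along a path it is therefore at most half the integral of the square root of the total information. Choose $t$ to be a small constant times $(1+m+N)^{-1/2}$ on Path 1, and a small constant times $(1+n\kappa_e^2)^{-1/2}$ on Path 2. In each case the mixtures at $0$ and $t$ are within total variation $0.1$.

For a third pair, start at $\theta^\circ$ and increase every $a_{j1}$ by a small constant times $n^{-1/2}$. This stays in $\Theta^\circ$, and the total variation is again at most $0.1$.

By (9) and (10), one of the three pairs separates $\beta_{\max}$ by some $\Gamma\gtrsim r(\theta^\circ)$. Under each member of that pair, $\beta_{\max}$ is constant and the parameter lies in $\Theta^\circ$ with probability at least $0.99$.

For any estimator, the two probabilities of an error of at least $\Gamma/2$ sum to at least $0.9$. So some $\theta\in\Theta^\circ$ has such an error with probability at least $0.44$.

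An interval with 95% coverage on $\Theta^\circ$ contains both target values with probability at least $0.78$ under the first mixture. Its expected length is therefore at least $0.77\,\Gamma$ at some $\theta\in\Theta^\circ$. ∎

## D Proofs of the corollaries

**Corollary 1.** Here $b\asymp\omega_1\asymp1$. With at least three distinct values, $\omega_2\asymp1$ and $N\asymp n\kappa_e^2$. With two, $\omega_2=0$ and $N\asymp n\kappa_e^4$. In both cases $r\asymp(1+N)^{-1/2}$. Substituting $\kappa_e^2\asymp\min(\kappa^2,n\kappa^4/p)$ gives the claims. ∎

**Corollary 2.** The $a_c^\circ$ take at least three values, so $n^{-1/2}+\mathcal E\lesssim g_n$ on $\Theta^\circ$. Part (b) follows from (6) and Markov's inequality.

For (a), use the regular path $\mu_0=\mu_0^\circ+t$, with $\mu_1$ and $A$ fixed. At $\tau=0$,

$$\dot\beta_j=\frac1{P_{j0}-\mu_0}-\frac1{P_{j1}-\mu_0}=\frac{e^{-a_{j0}}(1-e^{-\beta_j})}{\Delta}.$$

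At the reference point this differs between the two subgroups. By continuity, $\dot\beta_1-\dot\beta_2$ stays bounded away from zero for small $\kappa$ and $|t|$.

Take $t$ equal to plus and minus a small constant times $g_n$. The two parameters have opposite rankings and gaps of order $g_n$. By Lemma 4 and (7), their mixtures are within total variation $0.1$. The argument of Section C.3 gives an error probability of at least $0.44$. ∎

## E Proof of Theorem 2

**Part (a).** For the lower bound, use Path 1 with $v$ a fixed coordinate vector. Apply (8), (9) and (11), together with the third pair of Section C.3 taken at this $v$.

For the upper bound, let $\hat v_0$ be the average of $y_ix_i$ over the fifth part of one cell. Let $\hat S$ index its $s$ largest coordinates in absolute value. Run Steps 1–3 of Section 3 on $x_{\hat S}$, with $s$ in place of $p$, so that $\kappa_e\asymp\kappa$.

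The coordinates of $y_ix_i$ are sub-Gaussian, and $\log n\lesssim\log p$. Hence, with probability at least $1-1/n$,

$$\|\hat v_0-d_1v\|_\infty\lesssim\sqrt{\log p/n},\qquad v=\gamma/\tau.$$

The complementary event contributes $O(1/n)$ to the risk. Condition on a value of $\hat v_0$ satisfying this bound, and let $\rho=\|v_{\hat S}\|$. Each omitted nonzero coordinate is outranked by a zero coordinate, and $d_1\asymp\tau$. Therefore

$$\tau^2(1-\rho^2)\lesssim s\log p/n\le n^{-1/2}.\tag{13}$$

In particular, $\rho\ge1/2$ if $C_1$ is large.

Let $\vartheta'$ have the same $\mu$ and the same prevalences as the truth, and signal $\rho\tau$. Since $I_\tau$ decreases in $\tau$ and $\sigma_\tau(0)=1/2$, we have $|a_c'|\le|a_c|$. Thus $\vartheta'\in\mathcal T$.

The variance bounds of Appendix B still hold, and $\hat M_{ck}$ now has mean $\rho^{2k}M_{ck}$. These are the moments obtained from the profile $\rho A\,\Phi(\cdot;\mu,\tau)$. The profile of $\vartheta'$ is $\rho A\,\Phi(\cdot;\mu,\rho\tau)$. By Lemma 1(ii) and (13), the two profiles and their first two derivatives differ by $O(n^{-1/2})$.

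Hence $\mathbb EL(\vartheta')\lesssim n^{-1/2}$. By (3), the effects at $\vartheta'$ are within $O(n^{-1/2})$ of the true effects. Applying the deterministic bound (6) at $\vartheta'$ proves the claim, since $\kappa^2(1+n\kappa^2)^{-1/2}\lesssim n^{-1/2}$.

**Part (b).** Here $\kappa^2\lesssim n^{-1/2}$, so Theorem 1(a) gives the upper bound.

For the lower bound, use Path 1 with $v=\mathbf 1_S/\sqrt s$, where $S$ is a uniformly random set of $s$ coordinates. Let $\mathbb Q$ be the law of the records under which $y_i\sim\mathrm{Bernoulli}(P^\circ_{c_i})$ independently of $x_i$.

For two such directions $v,v'$, the Hermite expansion gives

$$0\le\operatorname{Cov}\{f_c(x^\top v),f_c(x^\top v')\}\le(v^\top v')\operatorname{Var}f_c(Z)\lesssim\kappa^2|S\cap S'|/s.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). So the mixture at any $t$ has $\chi^2$ divergence from $\mathbb Q$ satisfying

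$$1+\chi^2\le\mathbb E\exp\{Cn\kappa^2|S\cap S'|/s\}\le\exp\Big\{\frac{s^2}{p}\,e^{Cn\kappa^2/s}\Big\}\le\exp(p^{Cc_1-1/3}).$$

This tends to one when $c_1$ is small. The laws of the records at any two values of $t$ are therefore within total variation $o(1)$.

Take $t$ to be a small constant times $(1+m)^{-1/2}$, so that the two laws of the validation counts are within total variation $0.05$. Then (9) and the argument of Section C.3 give the term $b(1+m)^{-1/2}$. The third pair there, taken at a sparse $\gamma$, gives the term $n^{-1/2}$. ∎
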